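# Universally Optimal Privacy-Constrained Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under perfect privacy, a single quantile signal is optimal for every decision maker with supermodular payoffs. This paper determines when such a signal exists under partial privacy. Let the variable of interest be affiliated with a sensitive variable that has at least three values. Among all regular ex-post and single-bound privacy constraints, a universally optimal signal exists for every such prior if and only if the constraint is a randomized-response bound. The optimal signal is an ironed quantile and has a closed form. Inferential privacy fails this test. However, an ironed quantile with budget $2\varepsilon$ is at least as valuable as every signal with budget $\varepsilon$ in every supermodular problem, and the factor 2 is sharp.

## 1 Introduction

A credit bureau or a testing agency publishes one score, which many users apply to different decisions. If the score must be independent of a sensitive attribute, the designer need not know these users. Strack and Yang (2024) show that the within-group quantile generates the most dispersed posterior means and is optimal in supermodular problems. Xu and Zhao (2025) introduce a general model of partial privacy and study its Blackwell frontier. Choosing a point on that frontier takes several nested optimizations for each decision problem, and they ask for a more tractable approach. This raises the question of which constraints allow one signal to serve all users.

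This paper answers the question for the two main classes in their model: *ex-post* constraints, which restrict each posterior about the sensitive variable, and *single-bound* constraints, which impose a Blackwell upper bound on what is disclosed. We assume that a real variable of interest is affiliated with the sensitive variable. Proposition 2 shows that stochastic monotonicity would not be enough.

Theorem 1 gives the characterization. With at least three sensitive types, exactly one family of regular constraints always admits a universally optimal signal. It consists of the randomized-response bounds. The optimal signal, which we call the *ironed quantile signal*, is an explicit min–max of pooled quantiles. Every other regular constraint in the two classes fails, even if users care only about posterior means.

Theorem 2 determines what universality costs under inferential privacy. One ironed quantile signal with budget $2\varepsilon$ does as well as the best $\varepsilon$-private signal in every supermodular problem. The factor does not depend on $\varepsilon$, the number of types, or the distribution of the real-valued state, and it cannot be lowered.

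The closest result under partial privacy is due to Wang et al. (2024), who build on He et al. (2021). They find a universally optimal inferentially private signal when both variables are binary. With more types, they solve a separate program for each payoff. For counting queries, Ghosh et al. (2012) and Schmutte and Yoder (2022) prove universal optimality of the geometric mechanism, while Brenner and Nissim (2014) give impossibility results for other queries. Zhang (2026) studies release of the sensitive variable itself. He shows that, at an unchanged budget and with $n$ types, the best guarantee over single-crossing two-action problems is a fraction $1/(n-1)$ of the tailored value. Enlarging the budget instead follows the resource-augmentation idea of Sleator and Tarjan (1985). Our proofs borrow the min–max formula of isotonic regression (Ayer et al., 1955), the concordance order (Tchen, 1980), and arguments from polymatroid theory (Edmonds, 1970; Fujishige, 1980).

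Section 2 sets up the model. Section 3 constructs the signal and states the characterization. Section 4 treats inferential privacy, and Section 5 discusses limitations. The Appendix contains the proofs.

## 2 Model

The state is $(X,\theta)$. The *variable of interest* $X$ is real and integrable. The *sensitive variable* $\theta$ takes values in $\Theta=\{1,\dots,n\}$ and has a full-support distribution $p$. Write $F_i$ for the distribution function of $X$ given $\theta=i$. A *signal* $S$ is a function of the state and an independent randomization. It induces the posterior $\nu_S=\mathbb P(\theta\in\cdot\mid S)$.

The prior is *affiliated* if the types can be labeled so that the conditional densities of $X$, with respect to some common measure, satisfy
$$f_i(x)f_j(x')\ge f_i(x')f_j(x)\qquad\text{for } i<j,\ x<x'.$$
Examples include one-parameter exponential families, log-concave location families, and any $X$ that is a function of $\theta$.

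Following Xu and Zhao (2025), a privacy constraint is a Blackwell lower set $\mathcal P$ of distributions over $\Delta(\Theta)$ with mean $p$. A signal is *$\mathcal P$-constrained* if the law of $\nu_S$ lies in $\mathcal P$. An event is *permissible* if its indicator is $\mathcal P$-constrained. We study two classes.

- An *ex-post* constraint requires $\nu_S\in\mathcal M$ almost surely, where $\mathcal M$ is compact and convex.
- A *single-bound* constraint requires the law of $\nu_S$ to be a mean-preserving contraction of a given $\bar\gamma$. In this case $\mathcal M$ denotes the convex hull of $\operatorname{supp}\bar\gamma$.

The constraint is *regular* if $p\in\operatorname{int}\mathcal M$ and $\mathcal M\subset\operatorname{int}\Delta(\Theta)$, with interiors taken in the affine hull of $\Delta(\Theta)$. That is, beliefs may move a little in every direction, but no type may be ruled out.

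**Example 1 (Randomized Response).** Let
$$\mathcal M_\alpha=\{(1-\alpha)p+\alpha\rho:\rho\in\Delta(\Theta)\},\qquad -\frac{\min_i p_i}{1-\min_i p_i}<\alpha<1,\quad \alpha\ne0 .$$
These are exactly the values of $\alpha$ for which the constraint is regular. Since $\mathcal M_\alpha$ is a simplex, the constraint is both ex-post and single-bound.

For $\alpha>0$ it says that $\nu_i\ge(1-\alpha)p_i$ for all $i$. The bound is the experiment that reports $\theta$ with probability $\alpha$ and an independent draw from $p$ otherwise, in the spirit of Warner (1965). For $\alpha<0$ it says that $\nu_i\le(1-\alpha)p_i$ for all $i$. The bound is then the high-privacy mechanism of Grosse et al. (2023). We call both cases *randomized-response constraints*.

**Example 2 (Inferential Privacy).** A signal is *$\varepsilon$-private* if its posteriors satisfy $\nu_i/p_i\le e^\varepsilon\nu_j/p_j$ for all $i,j$ (Ghosh and Kleinberg, 2016). For $\varepsilon>0$ this is a regular ex-post constraint. When $X$ is a function of $\theta$, it is local differential privacy.

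### 2.1 Universal Optimality

A *supermodular problem* has actions $a\in\{0,\dots,N\}$ and integrable payoffs $u(a,X)$ such that each $u(a+1,x)-u(a,x)$ is nondecreasing in $x$. The value of a signal is $V_u(S)=\mathbb E\max_a\mathbb E[u(a,X)\mid S]$.

**Definition 1.** A signal $S$ *outperforms* $\mathcal P$ if $V_u(S)\ge V_u(S')$ for every supermodular problem $u$ and every $\mathcal P$-constrained $S'$. It is *universally optimal* if it is also $\mathcal P$-constrained.

## 3 Characterization of Universal Optimality

Fix an affiliated prior. In constructing the signal we may assume that $X$ has no atoms. Otherwise we replace $X$ by its rank, with ties broken uniformly at random. This preserves affiliation, and $X$ is a nondecreasing function of its rank.

A *template* is a family $G_1\ge\dots\ge G_n$ of distribution functions on $[0,1]$, with densities bounded away from zero, such that $\sum_ip_iG_i(m)=m$. It *covers* $\mathcal P$ if every permissible event $E$ satisfies
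$$\mathbb P(E,\ \theta\le j)\le\sum_{i\le j}p_i\,G_i(\mathbb P(E))\qquad\text{for all } j.$$
A template limits how heavily low types may be represented among low scores. For $j\le l$, let $F_{jl}$ and $G_{jl}$ be the $p$-weighted averages of $F_i$ and $G_i$ over $j\le i\le l$.

**Definition 2.** The *ironed quantile signal* with template $G$ is
$$S_G=\min_{j\le\theta}\ \max_{l\ge\theta}\ G_{jl}^{-1}\big(F_{jl}(X)\big).\tag{1}$$

The idea is to start from the score $G_\theta^{-1}(F_\theta(X))$, which follows the template exactly. This score may rank a high type above a low type with a larger $X$, which spends privacy and also loses accuracy. Formula (1) pools adjacent types wherever that happens. If $G_i(m)=m$ for all $i$, it gives the quantile signal $F_\theta(X)$ of Strack and Yang (2024). If $X$ is independent of $\theta$, it reveals $X$.

**Proposition 1.** *The signal $S_G$ is uniformly distributed, and*
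$$\mathbb P(S_G\le m,\ X\le x)=\min_{0\le j\le n}\Big\{\sum_{i\le j}p_iG_i(m)+\sum_{i>j}p_iF_i(x)\Big\}.\tag{2}$$
*If $G$ covers $\mathcal P$, then $S_G$ outperforms $\mathcal P$.*

The difficulty lies in privacy. The template controls the events $\{S_G\le m\}$, whereas the constraint concerns individual realizations. Inside a pool, those realizations inherit the likelihood ratios of $X$.

For randomized response, divide $[0,1]$ into intervals of lengths $p_i$. Arrange them in increasing order of $i$ if $\alpha>0$ and in decreasing order if $\alpha<0$. Let $r_i$ be the uniform distribution function on the interval of type $i$, and set
$$G^\alpha_i(m)=(1-\alpha)m+\alpha r_i(m).$$

**Theorem 1 (Characterization of Universal Optimality).** *Let $n\ge3$, and let $\mathcal P$ be a regular ex-post or single-bound constraint. The following are equivalent.*

1. *A universally optimal signal exists for every affiliated prior with marginal $p$.*
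2. *For every affiliated prior with marginal $p$ and finitely many values of $X$, the laws of $\mathbb E[X\mid S]$ over $\mathcal P$-constrained signals have a greatest element in the convex order.*
3. *$\mathcal P$ is a randomized-response constraint.*

*Under the constraint $\mathcal M_\alpha$, the signal $S_{G^\alpha}$ is universally optimal.*

Under randomized response, the designer therefore has nothing to optimize. Moreover, by Strassen's (1965) theorem, the feasible distributions of posterior means are exactly the mean-preserving contractions of the one induced by $S_{G^\alpha}$.

The theorem excludes inferential privacy, and differential privacy on any connected graph, because their facets fix a ratio $\nu_i/\nu_j$ and not a single coordinate. It also excludes regular Kullback–Leibler balls, as in ex-post Bayesian privacy (Eilat et al., 2021).

**Remark 1.** The restriction $n\ge3$ is needed. For $n=2$, every regular ex-post constraint admits a universally optimal ironed quantile signal under every affiliated prior.

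Affiliation cannot be weakened to first-order stochastic dominance, even if the designer is given a much larger privacy budget.

**Proposition 2.** *Let $n\ge 2$ and let $\mathcal P$ be regular. There is a prior with $F_1\ge\dots\ge F_n$ under which every signal that outperforms $\mathcal P$ reveals $\theta$ with positive probability.*

## 4 Universality under Inferential Privacy

By Theorem 1, a universal signal under inferential privacy generally needs a larger budget. We now find how much larger. Fix $\varepsilon>0$, write $k=e^\varepsilon$, and let
$$L(m)=\max\{m/k,\ 1-k(1-m)\},\qquad H(m)=\min\{km,\ 1-(1-m)/k\}.$$
For $v,m\in[0,1]$, let $\zeta(v,m)$ be the point of $[L(m),H(m)]$ nearest to
$$\tfrac12+\big(m-\tfrac12\big)\cosh\varepsilon-\big(v-\tfrac12\big)\sinh\varepsilon .\tag{3}$$
With $v_i=p_1+\dots+p_i$ and $v_0=0$, define the template
$$\widehat G_i(m)=\frac1{p_i}\int_{v_{i-1}}^{v_i}\zeta(v,m)\,dv .$$

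**Theorem 2 (The Cost of Universality).**

1. *For every $n$ and every affiliated prior, $S_{\widehat G}$ outperforms $\varepsilon$-inferential privacy. Its posteriors satisfy $e^{-\varepsilon}\le\nu_i/p_i\le e^{\varepsilon}$ for all $i$, so it is $2\varepsilon$-private.*
2. *For every $\varepsilon'<2\varepsilon$, there is an affiliated prior with three types under which no $\varepsilon'$-private signal outperforms $\varepsilon$-inferential privacy.*

The two-sided bound in part 1 is the information privacy of du Pin Calmon and Fawaz (2012).

Two forces determine the template. It must be steep in $v$ to match every $\varepsilon$-private event. Yet a steep template concentrates each realization on a narrow range of types. The slope $\sinh\varepsilon$ meets both requirements for every $\varepsilon$, and it continues to do so after any pooling.

**Example 3 (Local Differential Privacy).** Let $X=\theta$ be an income bracket with an arbitrary known distribution. Theorem 2 gives one $2\varepsilon$-locally private report. It is at least as good as the best $\varepsilon$-locally private report for each user who screens on an increasing function of income, or who chooses among finitely many estimates under a convex loss in the estimation error.

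## 5 Discussion and Future Work

Among regular ex-post and single-bound constraints with at least three types, the universal optimality of the quantile signal extends exactly to randomized response. Under inferential privacy it extends at twice the budget. The same formula gives the signal in both cases.

Three limitations remain. First, the converse in Theorem 1 uses regularity, so it does not classify constraints that allow some types to be ruled out or that forbid all learning in some direction. Second, it does not cover general privacy-permissible sets, such as bounds on mutual information. Third, payoffs depend on the state only through one real variable. Payoffs that also depend on $\theta$, or on several variables, are left open.

## A Appendix

### A.1 Proofs for Section 3

Call a prior *smooth* if every $F_i$ has a positive continuous density on $\mathbb R$.

**Lemma 1.** *Fix $p$ and $G$. It suffices to prove the following for smooth affiliated priors: uniformity of $S_G$, formula (2), and any claim that $\nu_{S_G}$ lies almost surely in a given compact convex set.*

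*Proof.* Replace $X$ by $X+\eta Z$, where $Z$ is an independent standard normal. The new prior is smooth. It is affiliated because the Gaussian kernel is totally positive of order two, and this property is preserved by composition (Karlin, 1968).

As $\eta\downarrow0$, the conditional distribution functions converge uniformly, since the $F_i$ are continuous. Hence the signals (1) converge almost surely. Uniformity and (2) pass to the limit.

Finally, $\nu_S\in\mathcal M$ almost surely if and only if $(\mathbb E[\phi(S);\theta=i])_i$ lies in the cone over $\mathcal M$ for every continuous $\phi\ge0$. This condition also passes to the limit. ∎

For $q\in(0,1)$, define the concave function $\lambda_q$ and the convex function $\Lambda_q$ by
$$\lambda_q(y)=\min\Big\{\frac yq,\frac{1-y}{1-q}\Big\}=1-\frac{(q-y)_+}{q}-\frac{(y-q)_+}{1-q},$$
$$\Lambda_q(y)=\max\Big\{\frac yq,\frac{1-y}{1-q}\Big\}=1+\frac{(y-q)_+}{q}+\frac{(q-y)_+}{1-q}.$$

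**Lemma 2.** *For a smooth affiliated prior, there are nondecreasing, locally Lipschitz cutoffs $t_1\le\dots\le t_n$ on $(0,1)$ with $\{S_G\le m\}=\{X\le t_\theta(m)\}$. Put $z_i(m)=F_i(t_i(m))$. At a given $m$, call a maximal set of types with a common cutoff a block. Then:*

*(a) $D_j:=\sum_{i\le j}p_i(G_i-z_i)\ge0$, with equality if $j$ is the last type of a block.*

*(b) For every block $I$ and convex $\phi$, $\sum_Ip_j\phi(z_j)\le\sum_Ip_j\phi(G_j)$. In particular, $\min_IG_j\le z_i\le\max_IG_j$ for $i\in I$.*

*(c) For almost every $m$ and all $i,j$ in a block $I$, $z_i'\lambda_{z_i}(z_j)\le z_j'\le z_i'\Lambda_{z_i}(z_j)$, and*
$$z_i'\sum_{j\in I}p_j\lambda_{z_i}(z_j)\ \le\ \sum_{j\in I}p_jG_j'\ \le\ z_i'\sum_{j\in I}p_j\Lambda_{z_i}(z_j).\tag{4}$$

*Proof.* Let $t_{jl}=F_{jl}^{-1}\circ G_{jl}$. By (1), the cutoffs are $t_i=\max_{j\le i}\min_{l\ge i}t_{jl}$. They are nondecreasing and locally Lipschitz in $m$.

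(a) Fix $m$, and let $\tau$ minimize the coercive, strictly convex function $\sum_ip_i\int_0^{\tau_i}(F_i(x)-G_i(m))\,dx$ subject to $\tau_1\le\dots\le\tau_n$. The first-order conditions are statement (a) with $\tau$ in place of $t$.

Let $[j^*,l^*]$ be the block of $\tau$ containing $i$. For $l\ge i$, the inequality $D_l\ge0=D_{j^*-1}$ and monotonicity of $\tau$ give $G_{j^*l}(m)\ge F_{j^*l}(\tau_i)$. Thus $t_{j^*l}\ge\tau_i$. Likewise $t_{jl^*}\le\tau_i$ for $j\le i$. Hence $t_i=\tau_i$.

(b) Affiliation makes $z_j$ nonincreasing in $j$ on a block. Choose subgradients $s_j$ of $\phi$ at $z_j$ that are nonincreasing in $j$. Summation by parts and (a) give
$$\sum_Ip_j(\phi(G_j)-\phi(z_j))\ge\sum_Ip_js_j(G_j-z_j)\ge0.$$
For the last claim, take $\phi$ to be the distance to $[\min_IG_j,\max_IG_j]$.

(c) Take $m$ at which all $t_i$ and $G_i$ are differentiable. The nonnegative functions $t_{j+1}-t_j$ and $D_j$ have zero derivative wherever they vanish. So a block has a common cutoff $t$ and a common derivative $t'\ge0$, and $\sum_Ip_jz_j'=\sum_Ip_jG_j'$.

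Now $z_j'=f_j(t)t'$. Since $f_j/f_i$ is monotone, its value at $t$ lies between $z_j/z_i$ and $(1-z_j)/(1-z_i)$. This is the first claim, and summing over $j$ gives (4). ∎

**Proof of Proposition 1.** Assume first that the prior is smooth. Uniformity is the identity $D_n=0$. The left side of (2) equals $\sum_ip_i\min\{z_i,F_i(x)\}$. By Lemma 2(a), it is at most each term on the right, with equality for $j=\#\{i:t_i<x\}$. Lemma 1 removes smoothness.

Suppose $G$ covers $\mathcal P$, and let $E$ be permissible with probability $m$. For every $j$,
$$\mathbb P(E,X\le x)\le\mathbb P(E,\theta\le j)+\mathbb P(X\le x,\theta>j).$$
Thus (2) gives $\mathbb P(E,X\le x)\le\mathbb P(S_G\le m,X\le x)$. The two events have equal probability, so
$$\mathbb E[\phi(X);S_G\le m]\le\mathbb E[\phi(X);E]\quad\text{for every integrable nondecreasing }\phi.\tag{5}$$

Let $\hat a$ be the action taken after some $\mathcal P$-constrained signal. The events $\{\hat a\le a\}$ are permissible, and
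$$u(\hat a,X)=u(N,X)-\sum_{a<N}\mathbf 1\{\hat a\le a\}\,[u(a+1,X)-u(a,X)].$$
By (5), the rule that takes an action at most $a$ exactly when $S_G\le\mathbb P(\hat a\le a)$ does at least as well. ∎

For a smooth prior, the posterior at $S_G=m$ is $(p_iz_i'(m))_i$ for almost every $m$. Privacy therefore follows from bounds on $z_i'$.

**Proof of Theorem 1, (3) ⇒ (1) ⇒ (2).** Put $\beta=1-\alpha$. Regularity gives $\beta>0$ and $\beta p_i+\alpha>0$, so $G^\alpha$ is a template.

*Covering.* Let $E$ be permissible with probability $m$. The posteriors on $E$ and on its complement lie in $\mathcal M_\alpha$. Hence $\mathbb P(E\mid\theta=i)=\beta m+\alpha s_i$, with $s_i\in[0,1]$ and $\sum_ip_is_i=m$. Among such vectors, $s=r(m)$ maximizes $\alpha\sum_{i\le j}p_is_i$ for every $j$. So $G^\alpha$ covers $\mathcal P$.

*Privacy.* Assume the prior is smooth. We must show that $\alpha(z_i'-\beta)\ge0$ almost everywhere. Let $m$ lie inside the interval of type $i_0$, and let $I$ be the block of $i$.

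If $i_0\notin I$, the $G_j$ coincide on $I$ and have derivative $\beta$. Then Lemma 2(b) and (4) give $z_i'=\beta$.

If $i_0\in I$, then $\sum_Ip_jG_j'=\beta p(I)+\alpha>0$. By Lemma 2, $z_j=\beta m+\alpha s_j$ with $s_j\in[0,1]$ and $\sum_{\Theta}p_js_j=m$. Using $(s-s')_+\le s(1-s')$ for the terms $j\ne i$, and then $\beta p_i+\alpha>0$, we obtain
$$R_+:=\sum_Ip_j(s_j-s_i)_+\le(m-p_is_i)(1-s_i)\le\frac{z_i(1-s_i)}\beta,$$
$$R_-:=\sum_Ip_j(s_i-s_j)_+\le\big(1-m-p_i(1-s_i)\big)s_i\le\frac{(1-z_i)s_i}\beta .$$
Therefore $R:=R_+/z_i+R_-/(1-z_i)\le1/\beta$.

- If $\alpha>0$, then $\sum_Ip_j\Lambda_{z_i}(z_j)=p(I)+\alpha R\le p(I)+\alpha/\beta$, and (4) gives $z_i'\ge\beta$.
- If $\alpha<0$, then $\sum_Ip_j\lambda_{z_i}(z_j)=p(I)+\alpha R\ge p(I)+\alpha/\beta$, and (4) gives $z_i'\le\beta$.

Proposition 1 now gives statement 1. The two-action problems $u(a,x)=a(x-c)$, $c\in\mathbb R$, show that statement 1 implies statement 2. ∎

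**Proof of Remark 1.** Write $p=w\nu'+(1-w)\nu''$, where $\nu',\nu''$ are the endpoints of $\mathcal M$ and $\nu_1'>p_1$. Let $G_i$ have density $\nu_i'/p_i$ on $[0,w]$ and $\nu_i''/p_i$ on $[w,1]$. Then $p_1G_1(m)=\min\{m\nu_1',\,p_1-(1-m)\nu_1''\}$, so $G$ covers $\mathcal P$.

Assume the prior is smooth. When the types are in separate blocks, the posterior is an endpoint. When they are pooled, Lemma 2(b) and (c) place $z_2'/z_1'$ between $G_2/G_1$ and $(1-G_2)/(1-G_1)$. Both are likelihood ratios of posteriors in $\mathcal M$. ∎

The remaining arguments rest on the following observation.

**Lemma 3.** *Suppose $\mathbb E[X\mid S]$ dominates, in the convex order, the posterior mean of every $\mathcal P$-constrained signal. Then there are nested events $E_m$, $0<m<1$, determined by $S$ and an independent randomization, such that $\mathbb P(E_m)=m$ and*
$$\mathbb E[X;E_m]\ge\mathbb E[X;E]\quad\text{for every permissible }E\text{ of probability }m.$$
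*If $S$ is $\mathcal P$-constrained, then each $E_m$ is permissible, and $\mathbb P(\theta\in\cdot\mid E_{m'}\setminus E_m)\in\mathcal M$ for $m<m'$.*

*Proof.* Let $E_m$ be the top fraction $m$ of realizations, ranked by $\mathbb E[X\mid S]$ with ties broken at random. If $c$ is its threshold, then
$$\mathbb E[X-c;E_m]=\mathbb E\big(\mathbb E[X\mid S]-c\big)_+\ge\mathbb E[X-c;E].$$
The last two claims hold because these events are garblings of $S$. ∎

In Lemmas 4–8, assume statement 2 of Theorem 1. Let $K_m$ be the set of vectors $\mu=\mathbb P(E,\theta=\cdot)$ over permissible events of probability $m$. Permissibility depends only on $\mu$.

For an ex-post constraint, $K_m=m\mathcal M\cap(p-(1-m)\mathcal M)$. For a single bound, Blackwell's (1953) theorem gives
$$K_m=\Big\{\int\nu\,\chi(\nu)\,d\bar\gamma(\nu):\ 0\le\chi\le1,\ \int\chi\,d\bar\gamma=m\Big\}.$$
In both cases $\bigcup_mK_m$ is compact and convex. By regularity, $0<\mu_i<p_i$ whenever $0<m<1$.

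**Lemma 4.** *Let $0<m<1$ and $y\in\mathbb R^n$. If $\mu$ maximizes $y\cdot\mu$ on $K_m$, then it maximizes $\mu(A)$ on $K_m$ for every upper level set $A$ of $y$.*

*Proof.* Let $\delta$ be a small positive vector that is constant on the level sets of $y$. Given $\theta=i$, let $X=y_i$ with probability $\mu_i/p_i$, and $X=y_i-\delta_i$ otherwise. Ordering the types by $y_i$, and then by $\mu_i/p_i$, shows that this prior is affiliated.

The event $\{X=y_\theta\}$ is the unique maximizer of $\mathbb E[X;E]$ among permissible events of probability $m$. So it equals $E_m$.

For $m'>m$, the vector $\mu'$ of $E_{m'}$ exceeds $\mu$ in every coordinate, because $\mathcal M\subset\operatorname{int}\Delta(\Theta)$. Every $\mu''\in K_{m'}$ with $\mu''\ge\mu$ is realized by an event $E\supset E_m$, and any such event has
$$\mathbb E[X;E]=(y-\delta)\cdot\mu''+\delta\cdot\mu.$$
Thus $\mu'$ is a local, hence global, maximizer of $y-\delta$ on $K_{m'}$. The maximal value is concave in $m'$, hence continuous at $m$. Letting $m'\downarrow m$ shows that $\mu$ maximizes $y-\delta$ on $K_m$.

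Consider the convex cone of vectors with the same weak ordering of coordinates as $y$. Adding a constant does not affect maximizers. Hence the vectors in this cone that $\mu$ maximizes form a relatively open set. That set is also relatively closed and nonempty, so it is the whole cone. The closure of the cone contains the indicators of the upper level sets of $y$. ∎

**Lemma 5.** *If $\mathcal P$ is a single-bound constraint, it coincides with the ex-post constraint $\mathcal M$.*

*Proof.* Suppose $\nu,\nu'\in\operatorname{supp}\bar\gamma$ differ in at least three coordinates. Then some $y$ orthogonal to $\nu-\nu'$ has distinct coordinates. Perturb it to vectors $y^+,y^-$ with the same ordering and $y^+\cdot(\nu-\nu')>0>y^-\cdot(\nu-\nu')$.

Let $\chi$ select the posteriors on which $y^+$ exceeds $y^+\cdot(\nu+\nu')/2$. This maximizes $y^+$ on the corresponding $K_m$, so by Lemma 4 it maximizes $y^-$. But moving a little of the selected mass from near $\nu$ to near $\nu'$ raises $y^-$, a contradiction. So any two support points differ in exactly two coordinates.

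Fix one support point and subtract it from the others. Each difference is a multiple of some $e_i-e_j$, and together they span a space of dimension $n-1\ge2$. Two nonparallel differences must share an index and agree at that index. Comparison with a nonparallel difference then shows that distinct differences cannot be parallel.

Their supports are therefore distinct, pairwise intersecting pairs, so they form a star or a triangle. A triangle is impossible: given $s(e_i-e_j)$ and $s(e_i-e_l)$, the third difference would equal $-s$ at both $j$ and $l$. In a star the differences are linearly independent.

Hence $\bar\gamma$ is supported on the vertices of the simplex $\mathcal M$, and it dominates every distribution on $\mathcal M$ with mean $p$. ∎

From now on the constraint is ex-post. Put $\bar\nu(A)=\max_{\nu\in\mathcal M}\nu(A)$, and call $A$ *tight* at $\nu$ if $\nu(A)=\bar\nu(A)$. Since $K_m=m\mathcal M$ for small $m$, Lemma 4 applies to $\mathcal M$. It has three consequences.

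- Any two nested sets are tight at a common point. To see this, maximize the sum of their indicators.
- The sets tight at a point are closed under union and intersection. To see this, take $y=\mathbf 1_A+\mathbf 1_B$.
- $\mathcal M=\{\nu:\nu(\Theta)=1,\ \nu(A)\le\bar\nu(A)\text{ for all }A\}$. Indeed, decomposing $y$ into its upper level sets shows that the two sets have the same support function.

**Lemma 6.** *Let $\mu\in K_m$ and $\mu'\in K_{m'}$, with $0<m<m'<1$. Let $Q\ne\emptyset$ be such that either $Q$ or $Q^c$ is tight at both $\mu/m$ and $\mu'/m'$. Suppose*
$$\mu_i'=\mu_i+p_i\phi(\mu_i/p_i)\qquad\text{for } i\in Q,$$
*where $\phi>0$, $\phi(z)/z$ is nonincreasing, and $\phi(z)/(1-z)$ is nondecreasing. Then some $\xi\in\mathcal M$ equals $(\mu'-\mu)/(m'-m)$ on $Q$.*

*Proof.* For $i\in Q$, put $z=\mu_i/p_i$, and let $X=3,2,1$ with probabilities $z$, $\phi(z)$, $1-z-\phi(z)$. Outside $Q$, let $X=0$ if $Q$ is tight and $X=4$ if $Q^c$ is tight. The conditions on $\phi$ make this prior affiliated.

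To maximize $\mathbb E[X;E]$ at a given probability, an event must give $Q$ the largest permissible mass in the first case and the smallest in the second. It must also fill that mass from the highest values of $X$. At probabilities $m$ and $m'$, the vectors $\mu$ and $\mu'$ achieve this.

Thus, on $\{\theta\in Q\}$, we have $E_m=\{X=3\}$ and $E_{m'}=\{X\ge2\}$. Take $\xi$ to be the posterior on $E_{m'}\setminus E_m$. ∎

Below, $A,B,C,D$ denote nonempty proper subsets of $\Theta$, and the *density* of $\nu$ is $d_i=\nu_i/p_i$.

**Lemma 7.** *Every $A$ is tight at some $\nu^A\in\mathcal M$ whose density is constant on $A$ and on $A^c$.*

*Proof.* Take $\nu\in\operatorname{int}\mathcal M$ and $t>0$. Apply Lemma 6 with $Q=\Theta$, $\mu=m\nu$, and $\phi(z)=\eta\min\{z,mt\}$ or $\eta\max\{z,mt\}$. The required vectors are permissible for small $m$ and $\eta$. It follows that the posteriors with densities proportional to $\min\{d,t\}$ and $\max\{d,t\}$ lie in $\mathcal M$. By continuity, this holds for every $\nu\in\mathcal M$. Consequently,
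$$B\text{ tight at }\nu\quad\Longrightarrow\quad\max_Bd=\max_\Theta d\quad\text{and}\quad\min_{B^c}d=\min_\Theta d.\tag{6}$$
Otherwise, truncating at $t=\max_Bd$ or $t=\min_{B^c}d$ would raise the probability of $B$.

Now let $\nu$ minimize $\sum_i\nu_i^2/p_i$ among the points of $\mathcal M$ at which $A$ is tight. Suppose $i,j$ lie on the same side of $A$ and $d_i<d_j$. Moving a little mass from $j$ to $i$ must be infeasible, so some tight set $B_{ij}$ contains $i$ but not $j$.

Let $i$ minimize $d$ on $A$. Intersecting $A$ with the corresponding sets $B_{ij}$ gives a tight set on which $d=d_i$. By (6), $d$ is constant on $A$.

Let $j$ maximize $d$ on $A^c$. The union of $A$ with the corresponding sets $B_{ij}$ is tight, and $d=d_j$ on its complement. By (6), $d$ is constant on $A^c$. ∎

**Lemma 8.** *Let $A$ be tight at $\nu$, and suppose $\hat\nu=p-s(\nu-p)\in\mathcal M$ for some $s>0$. For each $Q\in\{A,A^c\}$, there is $\xi\in\mathcal M$ at which $A$ is tight and $\xi(\cdot\mid Q)=\hat\nu(\cdot\mid Q)$.*

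*Proof.* By reducing $s$ slightly and using compactness, we may assume that $\hat\nu$ is interior. Put $m=s/(1+s)$ and $\mu=m\nu$, so that $p-\mu=(1-m)\hat\nu$. Let
$$\mu'=(1-\eta)\mu+\eta\,\frac{p(Q)}{\nu(Q)}\,\nu^A .$$
For small $\eta>0$, this vector is permissible and has mass $m'>m$, and $A$ is tight at $\mu'/m'$. On $Q$ it equals $\mu+\eta(p-\mu)$. Lemma 6 with $\phi(z)=\eta(1-z)$ gives $\xi$ proportional to $\hat\nu$ on $Q$, with $\xi(Q)=\nu(Q)$. ∎

**Proof of Theorem 1, (2) ⇒ (3).** Write the range of $\nu(A)/p(A)$ over $\mathcal M$ as $[1-h^-(A),\,1+h^+(A)]$. Both $h^\pm$ are positive, and
$$p(A)h^+(A)=p(A^c)h^-(A^c).$$
Put $\kappa=h^-/h^+$, so that $\kappa(A^c)=1/\kappa(A)$. By Lemma 7, both $h^\pm$ are nonincreasing under inclusion. Fix a partition $(A,B,C)$ of $\Theta$.

*Step 1.* We show that
$$h^+(A)=h^+(A\cup B)\ \Rightarrow\ h^-(B)>h^-(A\cup B),\qquad h^-(A)=h^-(A\cup B)\ \Rightarrow\ h^+(B)>h^+(A\cup B).\tag{7}$$
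Under the first hypothesis, $A$ is tight at $\nu=\nu^{A\cup B}$. Apply Lemma 8 with $\hat\nu=\nu^C$ and $Q=A^c$. Since $\xi(Q)<p(Q)<\hat\nu(Q)$, we get
$$\xi(B)<\hat\nu(B)=p(B)\big(1-h^-(A\cup B)\big).$$
Under the second, $A^c$ is tight at $\nu^C$. Apply Lemma 8 with $\hat\nu=\nu^{A\cup B}$ and $Q=A^c$. The inequalities reverse, giving $\xi(B)>p(B)(1+h^+(A\cup B))$.

*Step 2.* Let $X=2,1,0$ on $A,C,B$, respectively. By Lemma 4, $E_m$ gives $A$ the largest mass possible in $K_m$ and gives $B$ the smallest. These masses are
$$p(A)\big[m+\min\{mh^+(A),(1-m)h^-(A)\}\big],\qquad p(B)\big[m-\min\{mh^-(B),(1-m)h^+(B)\}\big].$$
Indeed, the bounds follow from the definition of $h^\pm$. They are attained by events whose two posteriors lie on the segment $[\nu^A,\nu^{A^c}]$, respectively $[\nu^B,\nu^{B^c}]$.

The two expressions have kinks where $m/(1-m)$ equals $\kappa(A)$ and $1/\kappa(B)$. If $\kappa(A)\kappa(B)<1$, the increment between the kinks yields $\xi\in\mathcal M$ with
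$$\xi(A)=p(A)(1-h^-(A)),\qquad \xi(B)=p(B)(1-h^-(B)).$$
So $h^-(A\cup B)$ is at least a weighted average of $h^-(A)$ and $h^-(B)$. Monotonicity forces $h^-(A)=h^-(B)=h^-(A\cup B)$. In the same way, $\kappa(A)\kappa(B)>1$ forces $h^+(A)=h^+(B)=h^+(A\cup B)$.

*Step 3.* If $\kappa(A)\kappa(B)<1$, then Step 2 and (7) give $\kappa(A),\kappa(B)<\kappa(A\cup B)=1/\kappa(C)$. Hence all three pairwise products are below 1. Likewise, if one product exceeds 1, all do. So on the six sets $D$ that are cells or complements of cells, one of the following holds.

- (i) $h^-$ is constant, and therefore $\kappa(D)=p(D)/p(D^c)$.
- (ii) $h^+$ is constant, and therefore $\kappa(D)=p(D^c)/p(D)$.
- (iii) $\kappa=1$.

Call $D$ *small* if $p(D)<1/2$. Every three-cell partition has a small cell. Any small set among its six determines the case, through the sign of $\kappa(D)-1$, and determines the constant. Two distinct small sets that are nested or disjoint occur together among the six sets of some partition. Since every small set contains a small singleton, all partitions share the same case and constant.

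Every nonempty proper set is among the six sets of some partition. Thus case (i) gives $\mathcal M=\mathcal M_\alpha$ with $\alpha=h^-$, and case (ii) gives $\mathcal M=\mathcal M_\alpha$ with $\alpha=-h^+$.

*Step 4.* In case (iii), $h^+=h^-$, so $\mathcal M$ is symmetric about $p$. Take $A=\{i,j\}$ and put $w(\nu)=\nu(i\mid A)-p(i\mid A)$. Let $\nu$ maximize $|w|$ among the points at which $A$ is tight. Lemma 8 with $\hat\nu=2p-\nu$ and $Q=A$ gives another such point $\xi$ with
$$w(\xi)=-w(\nu)\,\frac{\nu(A)}{\hat\nu(A)}.$$
Since $\nu(A)>\hat\nu(A)$, it follows that $w$ vanishes wherever $A$ is tight.

The sets $\{i\}$ and $A$ are tight at a common point, so $h^+(\{i\})=h^+(A)$. Similarly $h^+(\{j\})=h^+(A)$. Now (7) gives $h^-(\{j\})>h^-(A)$, which contradicts $h^+=h^-$. So case (iii) is impossible. ∎

**Proof of Proposition 2.** Let every type have $X=2$ with probability $1/2$. Let type $n$ alone have $X=1$, with probability $\eta$, and let $X=0$ otherwise. By regularity, $\bigcup_mK_m$ has nonempty interior. It is symmetric about $p/2$, so $p/2$ is an interior point. Hence $\{X=2\}$ and $\{X\ge1\}$ are permissible for small $\eta$.

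For a signal that outperforms $\mathcal P$, both events must be among the $E_m$ of Lemma 3. Their difference has positive probability and identifies type $n$. It is a garbling of the signal, so the signal also identifies type $n$ with positive probability. ∎

### A.2 Proofs for Section 4

Write $c=\cosh\varepsilon$, $\sigma=\sinh\varepsilon$, and $m_0=1/(k+1)$. Then $c\pm\sigma=k^{\pm1}$ and $2\sigma m_0=1-1/k$. Expression (3) equals $cm+\sigma(m_0-v)$. We also have the symmetry
$$\zeta(1-v,1-m)=1-\zeta(v,m).\tag{8}$$
For $m<1-m_0$, the function $\zeta(\cdot,m)$ has three pieces.

| Piece | Range of $v$ | $\zeta$ | $g:=\partial\zeta/\partial m$ |
|---|---|---|---|
| Left flat | $[0,\lvert m-m_0\rvert]$ | $H(m)$ | $k$ if $m<m_0$, and $1/k$ if $m>m_0$ |
| Ramp | $[\lvert m-m_0\rvert,\ m+m_0]$ | $m/k+\sigma(m+m_0-v)$ | $c$ |
| Right flat | $[m+m_0,1]$ | $m/k$ | $1/k$ |

The ramp has midpoint $\max\{m,m_0\}$ and half-width $\min\{m,m_0\}$. Hence $\int_0^1\zeta\,dv=m/k+2\sigma m_0m=m$. By (8) this holds for all $m$, so $\widehat G$ is a template.

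**Lemma 9.** *The template $\widehat G$ covers $\varepsilon$-inferential privacy.*

*Proof.* Fix $v,m\in(0,1)$. Let $\bar x$ and $\bar y$ be the averages of $\zeta(\cdot,m)$ over $[0,v]$ and $[v,1]$. Then $\bar x\ge m\ge\bar y$ and $v\bar x+(1-v)\bar y=m$. We claim that
$$\bar x\ge k\bar y\qquad\text{or}\qquad1-\bar y\ge k(1-\bar x).\tag{9}$$
Put $m^*(v)=m_0(1+(k-1)v)$, which is less than $1-m_0$. The symmetry (8) exchanges the two alternatives, and $m^*(1-v)=1-m^*(v)$. So assume $m\le m^*(v)$.

If $v$ lies in the right flat, then $\bar y=m/k$. If it lies in the left flat, then $\bar x=H(m)$. In either case (9) follows from $\bar x\ge m\ge\bar y$.

If $v$ lies in the ramp, then $m\ge|m_0-v|$. On that range, $(m+m_0-v)^2/m$ is nondecreasing in $m$. Since $m^*+m_0-v=2m_0(1-v)$,
$$\frac{\bar y}m=\frac1k+\frac{\sigma(m+m_0-v)^2}{2m(1-v)}\le\frac1k+\frac{2\sigma m_0^2(1-v)}{m^*}=\frac1{1+(k-1)v}.$$
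This is equivalent to $\bar x\ge k\bar y$, which proves (9).

Now let $E$ be permissible with probability $m$, and take $v=v_j$. The probabilities $x=\mathbb P(E\mid\theta\le j)$ and $y=\mathbb P(E\mid\theta>j)$ satisfy $x\le ky$ and $1-y\le k(1-x)$. If $x>\bar x$, then $y<\bar y$, which contradicts (9). ∎

**Lemma 10.** *For almost every $m$, every closed interval $J\subset[0,1]$, and every value $q$ of $\zeta(\cdot,m)$ on $J$,*
$$\frac1k\int_J\Lambda_q(\zeta)\,dv\ \le\ \int_Jg\,dv\ \le\ k\int_J\lambda_q(\zeta)\,dv.$$

*Proof.* By (8), assume $0<m\le1/2$ and $m\ne m_0$. Both $q$ and $\zeta$ lie in $[L,H]$. Therefore
$$q\ge m/k,\qquad 1-q\ge(1-m)/k,\qquad k^{-2}\le\lambda_q(\zeta)\le\Lambda_q(\zeta)\le k^2.\tag{10}$$
If $J$ misses the ramp, then $\zeta=q$ on $J$ and the claim is immediate. Otherwise, choose $v^\circ$ in both $J$ and the ramp with $\zeta(v^\circ,m)=q$.

*Upper bound.* On each side of $v^\circ$ within the ramp, $\lambda_q(\zeta)$ is affine. It starts at 1 and stays at least $k^{-2}$. Its average is therefore at least $(1+k^{-2})/2=c/k$, so each side contributes nonnegatively to $\int_J(k\lambda_q(\zeta)-g)\,dv$. By (10), the same is true of a flat on which $g=1/k$.

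The remaining case is that $m<m_0$ and $J$ overlaps the left flat, where $g=k$ and $H=km$. That flat contributes at least $-k(m_0-m)(H-q)/(1-q)$. The ramp from there to $v^\circ$ has length $(H-q)/\sigma$ and contributes
$$(H-q)\Big(1-\frac{k(H-q)}{2\sigma(1-q)}\Big).$$
The sum is nonnegative if
$$1-q\ \ge\ k(m_0-m)+\frac{k(H-q)}{2\sigma}.$$
This inequality is affine in $q$. At $q=H$ it reads $1\ge km_0$. At $q=m/k$ it reads $1-m/k\ge1-m_0$. Both hold.

*Lower bound.* We must show that $\int_J(\Lambda_q(\zeta)-1)\,dv\le\int_J(kg-1)\,dv$. If $m<m_0$, the inequality holds pointwise on the left flat by (10), so discard that part of $J$.

Let $\zeta$ equal $q+\delta_1$ at the left end of $J$ and $q-\delta_2$ at the right end. Since $kc-1=k\sigma$, the right side of the desired inequality equals $k(\delta_1+\delta_2)$. The lengths of the remaining pieces give
$$\int_J(\zeta-q)_+\,dv\le\delta_1\big[(m-m_0)_++\min\{m,m_0\}\big]=\delta_1m,$$
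$$\int_J(q-\zeta)_+\,dv\le\delta_2\big[\min\{m,m_0\}+1-m-m_0\big]\le\delta_2(1-m).$$
Divide these by $q$ and $1-q$, respectively. By (10), their sum is at most $k(\delta_1+\delta_2)$. ∎

**Proof of Theorem 2.** *Part 1.* Proposition 1 and Lemma 9 show that $S_{\widehat G}$ outperforms the constraint. For privacy, assume by Lemma 1 that the prior is smooth.

Let $I$ be the block of type $i$, and put $J=\bigcup_{j\in I}[v_{j-1},v_j]$ and $q=z_i(m)$. By Lemma 2(b) and continuity, $q$ is a value of $\zeta(\cdot,m)$ on $J$. Lemma 2(b) and Jensen's inequality give
$$\sum_Ip_j\lambda_q(z_j)\ge\int_J\lambda_q(\zeta)\,dv,\qquad\sum_Ip_j\Lambda_q(z_j)\le\int_J\Lambda_q(\zeta)\,dv .$$
Also $\sum_Ip_j\widehat G_j'=\int_Jg\,dv$ for almost every $m$. Inequality (4) and Lemma 10 now give $1/k\le z_i'(m)\le k$, as required.

*Part 2.* Let $p=(\eta,1-2\eta,\eta)$ and $X\in\{0,1\}$, with
$$\big(\mathbb P(X=1\mid\theta=i)\big)_i=(m_0/k,\ m_0,\ km_0).$$
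This prior is affiliated. There is an event contained in $\{X=1\}$ with conditional probabilities $(m_0/k,m_0,m_0)$. There is also one containing $\{X=1\}$ with conditional probabilities $(m_0,m_0,km_0)$. Both are permissible, and their probabilities $m<m'$ satisfy $m'-m\le\eta$.

Suppose an $\varepsilon'$-private signal outperforms the constraint. Lemma 3 then gives $E_m\subset\{X=1\}\subset E_{m'}$. Applying $\varepsilon'$-privacy to $E_m$ and to $E_{m'}\setminus E_m$ yields
$$km_0\le\mathbb P(E_{m'}\mid\theta=3)\le e^{\varepsilon'}\big[\mathbb P(E_m\mid\theta=1)+m'-m\big]\le e^{\varepsilon'}\Big(\frac{m_0}k+\eta\Big).$$
If $e^{\varepsilon'}<k^2$, this fails for small $\eta$. ∎
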